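# A Logical Characterization of Causal Discovery without Faithfulness

Claude

*Autonomous unpublished manuscript*

## Abstract

Logical causal inference turns minimal independencies into positive statements ("$Z$ causes $X$, $Y$ or selection") and minimal dependencies into negative ones ("$Z$ does not cause $X$"). Both steps are justified by faithfulness. We ask what remains if the mechanisms may be arbitrarily fine-tuned, and we only require that the observed independencies survive a small change in the rate at which an observed variable misfires. The answer is exactly the positive half of the logic: for the independence model of any maximal ancestral graph, a causal order is possible if and only if it satisfies the positive statements. This gives a polynomial-time inference procedure that is sound and complete in the presence of latent variables and selection bias. Every identifiable cause of selection survives, whereas the conclusion drawn from a Y-structure does not. In a random DAG on $n$ nodes, the fraction of causal relations that survive jumps from 0 to 1 at edge probability $(\ln n)/n$.

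## 1 Introduction

Constraint-based causal discovery reads every observed independence as a feature of the causal graph. This faithfulness assumption holds for almost all parameter values (Meek, 1995; Boeken et al., 2024). That is little comfort in systems shaped by evolution or design, where exact cancellation may be the purpose of a mechanism (Andersen, 2013). Yet some assumption is needed, because a distribution can be factorized along any order of its variables.

The logical causal inference (LoCI) method of Claassen and Heskes (2011) offers a way to see where the assumption is spent. It recovers all invariant marks of the partial ancestral graph from a list of positive and negative statements. Every causal relation it finds has one of two forms. Either an alternative in a positive statement is eliminated, or all alternatives lead to the same conclusion. Do these two forms need the same assumptions?

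We show that they do not. Call a system *stable* if its independencies persist when any one observed variable is replaced by a random value slightly more or less often. Whatever the mechanisms and hidden variables, this holds for almost all replacement rates. It is not hard to see that the positive statements are true in stable systems. Our main result is the converse: *every* order that satisfies them is the causal order of a stable system with exactly the given graphical independence model. So no further rule can recover a causal relation that the positive statements miss.

**Related work**

Many relaxations of faithfulness are known. Zhang and Spirtes (2008) trace its undetectable failures to triangles, Raskutti and Uhler (2018) assume that the true graph is the sparsest, and Marx et al. (2021) and Hourican and Quax (2026) accommodate parity-like interactions. Mazaheri et al. (2026) allow cancellation but use interventional data. Sadeghi (2017) characterizes graphical independence models using order-theoretic versions of the two LoCI rules, and Sadeghi and Soo (2022) obtain correct learning by assuming both, among other conditions, for the true graph. We place no restriction on the mechanisms and determine everything that can still be concluded. To our knowledge, no such characterization was known.

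Stability is a restriction of Pearl's (2000) notion to one parameter per observed variable, in the spirit of Selten's (1975) trembling hand. Without selection, the orders we obtain are the *removable orders* that Mokhtarian et al. (2023) introduced to speed up structure search. Our theorem gives them a causal meaning. Building one distribution for each connecting path and taking a product goes back to Geiger and Pearl (1990). The new difficulty is that our construction must run in a causal order that can disagree with every graph in the equivalence class, while a single misfire disturbs all factors at once.

Section 2 fixes terminology and Section 3 proves the positive rule. Section 4 characterizes the possible orders, and Section 5 works out which relations survive. All proofs are in the Appendix.

## 2 Background

### 2.1 Ancestral graphs

A *mixed graph* has at most one edge between two nodes, of type $\to$, $\leftrightarrow$ or $-$. A node $X$ is *anterior* to $Y$ if $X=Y$, or if there is a path from $X$ to $Y$ on which every edge has a tail at the end nearer to $X$. The graph is *ancestral* if:

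- **(A1)** an edge between $X$ and $Y$ has no arrowhead at $X$ when $X$ is anterior to $Y$;
- **(A2)** a node on an undirected edge has no arrowhead on any edge.

It is a *maximal ancestral graph* (MAG) if every nonadjacent pair is m-separated by some set.

A *walk* may repeat nodes. An interior position is a *collider* if both of its edges have an arrowhead there, and a *noncollider* otherwise. A *link* is a walk with at least one edge and no noncolliders. Cutting a walk at its noncolliders gives the *links of the walk*. A walk is *open* given $\mathbf C$ if its ends are distinct nodes outside $\mathbf C$, its colliders are in $\mathbf C$, and its noncolliders are not.

We use the following standard facts.

- **(F1)** Let $\mathbf N$ be the set of nodes anterior to $\mathbf X\cup\mathbf Y\cup\mathbf C$. Join two nodes whenever a link inside $\mathbf N$ connects them. Then $\mathbf C$ m-separates $\mathbf X$ and $\mathbf Y$ iff it separates them in this undirected graph (Richardson and Spirtes, 2002, Theorem 3.18).
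- **(F2)** Each noncollider of a walk is anterior to an end or a collider of that walk. (Follow the walk in the direction of a tail, using (A2).)
- **(F3)** $\mathbf C$ m-separates $X$ and $Y$ iff no walk between them is open given $\mathbf C$. (An m-connecting path becomes an open walk by detours from its colliders down to $\mathbf C$ and back. The converse follows from (F1) and (F2).)
- **(F4)** The d-separations among the observed nodes of a DAG, given its selection nodes, are the m-separations of a MAG. Conversely, each MAG arises from the DAG in which every $\leftrightarrow$ is replaced by a hidden common cause and every $-$ by a selected common child (Richardson and Spirtes, 2002, §§4 and 6).

### 2.2 Causal systems

A *system* is a causal DAG together with a *mechanism* for each node, that is, a conditional distribution given its parents. The nodes are finite-valued observed variables $\mathbf V$, arbitrary hidden variables, and childless binary selection variables $\mathbf S$. We write $Z\Rightarrow\mathbf U$ if there is a directed path from $Z$ to some node in $\mathbf U$.

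Each observed $Z$ also has a *misfire rate* $\varepsilon_Z\in[0,1]$. With this probability, independently of everything else, its value is replaced by a uniform draw from its range. Both the observer and the children of $Z$ see the replaced value.

The observed distribution $P$ is that of $\mathbf V$ given that all selection variables equal 1, an event assumed to have positive probability. Its conditional independencies form the *independence model* of the system. The system is *faithful* if all of them follow from d-separation. An independence model is *graphical* if it equals the m-separations of some MAG. This is the case in which the independencies give no warning that faithfulness has failed.

### 2.3 Stability

**Definition.** A system is *stable* if, for each $Z\in\mathbf V$, all observed independencies continue to hold after every sufficiently small change of $\varepsilon_Z$ alone.

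The actual rates may be zero. Stability then says that the independencies would survive a very rare misfire.

**Proposition 1.** Faithful systems are stable. Moreover, for every causal DAG and every choice of mechanisms, the system is stable for Lebesgue-almost all rates.

## 3 Inference from positive logic

As in Claassen and Heskes (2011), $X\perp\!\!\!\perp Y\mid[\mathbf C]$ means that $X$ and $Y$ are independent given $\mathbf C$, but not given any proper subset. Their Lemma 3 proves the following for d-separation. It holds more generally.

**Lemma 2.** In a stable system, if $X\perp\!\!\!\perp Y\mid[\mathbf C]$ and $Z\in\mathbf C$, then $Z\Rightarrow(X\cup Y\cup\mathbf S)$.

We record this statement as an *entry* $(Z;X,Y)$. A *positive list* $\mathrm L$ for a MAG $\mathcal M$ is obtained by choosing one minimal separating set for each nonadjacent pair and recording an entry for each of its members. If $Z$ is a noncollider between two nonadjacent neighbours $X$ and $Y$, it lies in every set that separates them. Such an *unshielded* noncollider therefore gives an entry in every positive list.

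**Example 1.** Let $\mathcal M$ be the diamond $W\to X\to Y$, $W\to U\to Y$. The entries are $(W;X,U)$, $(X;W,Y)$ and $(U;W,Y)$. Substituting the last two in the first gives $W\Rightarrow(Y\cup\mathbf S)$, and the same then follows for $X$ and $U$. All alternatives lead to one conclusion, and it holds in every stable system with this model.

**Example 2.** Let $\mathcal M$ be the Y-structure $X\to Z\leftarrow U$, $Z\to Y$ (Mani et al., 2006). Here $X$ and $U$ are independent but become dependent given $Z$, so LoCI records $Z\not\Rightarrow(X\cup\mathbf S)$. Elimination in $(Z;X,Y)$ gives $Z\Rightarrow Y$.

Now consider the mechanisms
$$Y=\text{three fair bits},\qquad Z=Y,\qquad X=(Z_1,\ \text{a fair bit}),\qquad U=(Z_2,\ X_2\oplus Z_3),$$
with any rates in $(0,1)$. The pair $(Z_2,Z_3)$ is uniform and independent of $X$, so $X\perp\!\!\!\perp U$. Given $Z$, the bits $X_2$ and $U_2$ are dependent. Also $X\perp\!\!\!\perp Y\mid[Z]$ and $U\perp\!\!\!\perp Y\mid[Z]$. All premises hold at all these rates, yet $Y$ causes $Z$.

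## 4 A characterization of the possible causal orders

Example 2 shows that the negative rule is unsound for stable systems. A weaker negative rule, or a rule of another kind, might still yield further causal relations. In this section we exclude that. Fix a MAG $\mathcal M$ over $\mathbf V$ and a positive list $\mathrm L$.

### 4.1 Admissible orderings

An *ordering* is a total order $<$ on $\mathbf V$ together with an initial segment $\mathbf T$, possibly empty. A system *respects* it if $X\Rightarrow Y$ implies $X<Y$, and $X\Rightarrow\mathbf S$ implies $X\in\mathbf T$, for all observed $X,Y$. It is *admissible* if every entry $(Z;X,Y)$ satisfies
$$Z<X\quad\text{or}\quad Z<Y\quad\text{or}\quad Z\in\mathbf T .$$

Fix an admissible ordering. A *peak* of a walk is a noncollider whose node $Z$ lies outside $\mathbf T$, such that no node on the two links that meet there is later than $Z$.

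**Lemma 3 (Bypass).** If a walk that is open given $\mathbf C$ has a peak, then there is a shorter walk with the same ends that is open given $\mathbf C$, has fewer noncolliders, and uses only nodes of the original walk.

The proof adapts the discriminating-path argument familiar from work on Markov equivalence (Ali et al., 2009).

### 4.2 The parity system

For each triple $(X,Y,\mathbf C)$ such that $\mathbf C$ does not m-separate $X$ and $Y$, choose a shortest walk between them that is open given $\mathbf C$. It contains $X$ and $Y$ only at its ends, and by Lemma 3 it has no peak.

Give each position of each chosen walk its own bit, *held* by the node at that position. Give each node one spare bit as well. The value of a variable is the string of bits it holds. The *parity* of a link of a chosen walk is the sum modulo 2 of the bits at its positions, ends included. Its *top* is its latest node.

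The *parity system* has the following mechanisms.

- A node $Z\notin\mathbf T$ reads the other nodes on the links with top $Z$. It then draws a string uniformly from those that make all these links even.
- A node in $\mathbf T$ has no parents and is uniform.
- Each link with top in $\mathbf T$ gets its own selection node. This equals 1 with probability 1 if the link is even, and with probability $1/2$ if it is odd.

The first mechanism is well defined. Two links with top $Z$ cannot share a bit held by $Z$, since that position would be a peak, so $Z$ can set their parities separately. The system has no hidden variables and respects the ordering.

**Lemma 4.** At all rates in $(0,1)$, every m-connection in $\mathcal M$ is a dependence in the parity system.

**Lemma 5.** At all rates, every m-separation in $\mathcal M$ is an independence in the parity system.

The second lemma is the delicate one. A misfire of $Z$ is a common cause of errors in all links with top $Z$, so it couples different walks. The bypass lemma shows that this coupling never crosses an m-separation.

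### 4.3 The characterization

**Theorem 1.** For any MAG $\mathcal M$, positive list $\mathrm L$ and ordering $(<,\mathbf T)$, the following are equivalent:

1. The ordering is admissible.
2. It is respected by a stable system with the independence model of $\mathcal M$.
3. It is respected by a system without hidden variables, and without selection nodes if $\mathbf T=\varnothing$, that has the independence model of $\mathcal M$ at all rates in $(0,1)^{\mathbf V}$.

In words: the positive statements are the only constraints that a graphical independence model places on the causal order of a stable system.

In particular, admissibility does not depend on the choice of list. For $\mathbf T=\varnothing$ it therefore says that each nonadjacent pair can be separated by nodes that precede the later of the two. By Theorem 1 of Mokhtarian et al. (2023), these orders, read backwards, are the removable orders.

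## 5 Recovering the surviving relations

### 5.1 Inference procedure

Let $\mathbf B\subseteq\mathbf V$ be a set of targets. Call $\mathbf A\subseteq\mathbf V$ *closed over* $\mathbf B$ if every $Z\in\mathbf A\setminus\mathbf B$ has an entry $(Z;X,Y)$ with $X,Y\in\mathbf A$. Unions of such sets are closed, so there is a largest one, $\mathrm{core}(\mathbf B)\supseteq\mathbf B$.

```
Input  : positive list L, targets B
Output : core(B)
1: A ← V
2: while some Z ∈ A \ B has no entry (Z; X, Y) with X, Y ∈ A do
3:     delete Z from A
4: end while
5: return A
```

**Algorithm 1:** Positive causal inference

The algorithm never deletes a member of a closed set and it stops at a closed set, so it is correct. With a counter for each node it takes $O(|\mathbf V|+|\mathrm L|)=O(|\mathbf V|^3)$ time. Greedy deletion of this kind is known from AND/OR scheduling (Möhring et al., 2004) and recursive structure learning (Akbari et al., 2021).

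**Lemma 6.**

1. In any DAG in which all entries are true, $Z\Rightarrow(\mathbf B\cup\mathbf S)$ for each $Z\in\mathrm{core}(\mathbf B)\setminus\mathbf B$.
2. There is an admissible ordering with $\mathbf T=\mathrm{core}(\varnothing)$ in which $\mathrm{core}(\mathbf B)$ is an initial segment.

**Theorem 2.** Let $Z\notin\mathbf B$. Then $Z\Rightarrow(\mathbf B\cup\mathbf S)$ holds in every stable system with the independence model of $\mathcal M$ if and only if $Z\in\mathrm{core}(\mathbf B)$.

Such a system without selection exists iff $\mathrm{core}(\varnothing)=\varnothing$. In that case, $Z\Rightarrow\mathbf B$ holds in all those without selection iff $Z\in\mathrm{core}(\mathbf B)$. Excluding hidden variables changes none of these statements.

### 5.2 What is kept and what is lost

Nothing is lost about the causes of selection.

**Corollary 7.** $Z\Rightarrow\mathbf S$ holds in every stable system with the independence model of $\mathcal M$ iff it holds in every DAG whose d-separations give that model.

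Arrowheads, by contrast, have no force of their own.

**Corollary 8.** If $X$ and $Y$ are adjacent in $\mathcal M$ and $Y\notin\mathrm{core}(X)$, then $X\Rightarrow Y$ in some stable system with the independence model of $\mathcal M$.

So an arrowhead can survive only if the opposite end is a surviving tail. In particular, a bidirected edge never rules out causation.

Now let $\mathcal M$ be a DAG, and write $\mathrm{An}(Y)$ for the ancestors of $Y$ in $\mathcal M$, including $Y$. A relation $Z\Rightarrow Y$ of $\mathcal M$ *survives* if $Z\in\mathrm{core}(Y)$.

**Lemma 9.** If $Z\Rightarrow Y$ survives, then some node in $\mathrm{An}(Z)$ has two children in $\mathrm{An}(Y)$. If $\mathcal M$ has no triangles, the converse holds too.

Thus nothing survives in a polytree. Survival comes from directed paths that split and meet again.

### 5.3 Large models

Such paths become abundant at a sharp threshold. Let $\mathcal M$ be the random DAG on $1,\dots,n$ in which each edge $i\to j$, $i<j$, is present independently with probability $p$.

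**Theorem 3.**

1. Let $p=\alpha(\ln n)/n$ with $\alpha>0$ fixed. The fraction of the causal relations of $\mathcal M$ that survive tends in probability to 0 if $\alpha<1$, and to 1 if $\alpha>1$.
2. Let $0<p\le1/2$ and $\ell=\lceil 8(\ln n)/p\rceil$. With probability $1-O(n^{-2})$, every causal relation $i\Rightarrow j$ with $j>5\ell$ survives.

For constant $p\le 1/2$, faithfulness is therefore needed for at most $O(\log^2 n)$ of the roughly $n^2/2$ causal relations. The threshold in part 1 coincides with the known threshold for large descendant sets (Pittel and Tungol, 2001).

## 6 Discussion and conclusion

The two halves of the LoCI list rest on different assumptions. The positive half tolerates any fine-tuning of the mechanisms, provided one noise parameter per observed variable is generic. Under that assumption it is also complete. This changes which patterns one should trust: the Y-structure can point the wrong way, while the diamond cannot. In sufficiently dense random models, the positive half already identifies almost all causal relations.

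The results have limits. Soundness holds for every stable system, but we prove completeness only for graphical independence models. The parity system uses variables with many values, so a known bound on their ranges may permit more conclusions. So may features of the distribution other than its independencies. Finally, one could demand stability under a richer class of perturbations. The proof of Lemma 5 shows that the parity system keeps its independencies even when an independent noise string of arbitrary law is added bitwise to each variable, so such perturbations give nothing new. The logic of arbitrary noise channels is left open.

## Appendix A. Proofs

**Proposition 1.**
*Proof.* Changing a rate preserves the Markov property for the causal DAG, which gives the first claim.

The probabilities $\Pr(\mathbf V=\mathbf v,\mathbf S=\mathbf 1)$ are polynomials in the rates. Each of the finitely many independence statements is therefore equivalent to the vanishing of finitely many polynomials. Discard the zero sets of those that are not identically zero. Outside this null set, every independence that holds also holds at all nearby rates. □

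**Lemma 2.**
*Proof.* Suppose some member of $\mathbf C$ is not an ancestor of $X$, $Y$ or $\mathbf S$. Let $Z$ be the last such member in a topological order. Then $Z$ is not an ancestor of $\mathbf W=\mathbf C\setminus Z$ either.

Let $Z$ have $k$ values, and vary only $e=\varepsilon_Z$. The misfire is independent of $(X,Y,\mathbf W,\mathbf S)$, so
$$P_e(x,y,\mathbf w,z)=(1-e)\,P_0(x,y,\mathbf w,z)+e\,P(x,y,\mathbf w)/k .$$
By minimality, there are $x,y,\mathbf w$ with
$$D=P(x,y,\mathbf w)P(\mathbf w)-P(x,\mathbf w)P(y,\mathbf w)\ne0 .$$
For any $z$, the polynomial
$$P_e(x,y,\mathbf w,z)P_e(\mathbf w,z)-P_e(x,\mathbf w,z)P_e(y,\mathbf w,z)$$
has degree at most two in $e$ and equals $D/k^2$ at $e=1$. Hence $X\perp\!\!\!\perp Y\mid\mathbf C$ holds for at most two values of $e$, contradicting stability. □

**Lemma 3.**
*Proof.* Let the walk be $U_0,\dots,U_m$, with a peak $Z=U_i$. After reversing the walk if necessary, we may assume for $Y=U_{i+1}$ that

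- the edge between $Z$ and $Y$ has a tail at $Z$;
- $\mathcal M$ has no edge $Y\to U_{i-1}$.

Indeed, if both edges at the peak have tails at $Z$, one of the two directions works. If only the edge to $Y$ does, then $Y\to U_{i-1}$ would violate (A1) at $Z$.

Let the link that ends at position $i$ start at position $h$. Let $j$ be the largest index with $h\le j<i$ such that $j=h$ or $U_j$ is not a parent of $Y$. Then $U_{j+1},\dots,U_{i-1}$ are colliders and parents of $Y$. Each of $U_{j+1},\dots,U_i$ thus has an edge to $Y$ with a tail at its own end.

*Case 1: $U_j=Y$.* If $j<i-1$, the edge between $Y$ and $U_{j+1}$ would have both an arrowhead and a tail at $U_{j+1}$. So $j=i-1$. Delete position $i$ and merge positions $i-1$ and $i+1$.

If one of the two was an end, the merged position is an end. Otherwise, if $Y\in\mathbf C$, both were colliders, and so is the merged position. If $Y\notin\mathbf C$, both were noncolliders, and the two outer edges have tails at $Y$. This is forced when $Z\to Y$, and follows from (A2) when $Z-Y$. So the new walk is open.

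*Case 2: $U_j\ne Y$.* Suppose that $U_j$ and $Y$ are not adjacent, and let $\mathbf D$ be the separating set chosen for them in $\mathrm L$. The nodes $U_{j+1},\dots,U_i$ are adjacent to $Y$, so they differ from $U_j$ and $Y$. By induction they all lie in $\mathbf D$: if $U_l$ were the first that does not, the walk $U_j,\dots,U_l,Y$ would be open given $\mathbf D$. So $(Z;U_j,Y)$ is an entry. As $Z$ is a peak, this contradicts admissibility.

Hence $U_j$ and $Y$ are adjacent. Replace the subwalk from position $j$ to position $i+1$ by their edge. We check both ends of this edge.

- *The mark at $Y$ is unchanged.* If $Z-Y$, this follows from (A2). If $Z\to Y$, the new edge is not undirected, by (A2). Nor is it $Y\to U_j$. For $j=i-1$ we assumed this, and for $j<i-1$ the path $U_{j+1}\to Y\to U_j$ would violate (A1) at the collider $U_{j+1}$.
- *Position $j$ keeps its status.* If $j>h$, it was a collider. The new edge is not $U_j\to Y$, and by (A2) it is not undirected, so it has an arrowhead at $U_j$. If $j=h$, the position was an end or a noncollider. If the old edge had a tail at $U_j$, then $U_j$ is anterior to $Y$, and by (A1) the new edge has a tail there too. So no collider is created.

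In both cases the new walk is open and shorter, the noncollider at $i$ has gone, and no noncollider has been added. □

**The law of the parity system.**
The *owner* of a link of a chosen walk is its top if that is outside $\mathbf T$, and its selection node otherwise. For an owner $o$, let $F_o$ be its set of links and $\sigma^o$ the vector of their parities.

A misfire amounts to adding a uniform noise string to $Z$. Let $Z\notin\mathbf T$. The links in $F_Z$ use disjoint nonempty sets of bits of $Z$. So, given the earlier variables, $\sigma^Z$ has a fixed law $\mu_Z$ determined by the noise, and $Z$ is uniform among the strings with that value of $\sigma^Z$. The law $\mu_Z$ is the point mass at zero with weight $1-\varepsilon_Z$, plus the uniform law with weight $\varepsilon_Z$. For a selection node put $\mu_o=(2/3,1/3)$. The observed law of the vector $b$ of all bits is then
$$P(b)\ \propto\ \prod_o\mu_o(\sigma^o(b)).$$

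The parities of all links are linearly independent. Indeed, in a nonempty set of links, the first bit of the first link on some walk occurs only once. Hence under $P$ the vectors $\sigma^o$ are independent with laws $\mu_o$, and $b$ is uniform given them.

For a set $\Lambda$ of bits, let $\chi_\Lambda$ be $-1$ raised to their sum. For a set $F$ of links, let $\partial F$ be the set of bits that occur in exactly one of them. A bit occurs in at most two links, so it follows that
$$\mathbb E\,\chi_\Lambda=\begin{cases}\rho(F):=\prod_o\rho_o(F\cap F_o)&\text{if }\Lambda=\partial F,\\[2pt] 0&\text{if }\Lambda\text{ is not of this form.}\end{cases}\tag{1}$$
Here $F$ is unique and $\rho_o(\varnothing)=1$. On nonempty sets, $\rho_Z=1-\varepsilon_Z$, and $\rho_o=1/3$ for a selection node. For noise strings of any other law, (1) holds with different values of $\rho_Z$ on nonempty sets.

**Lemma 4.**
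*Proof.* It suffices to treat single nodes $X,Y$ that are m-connected given $\mathbf C$. Take the walk chosen for this triple. Let $\beta$ and $\beta'$ be its end bits, held by $X$ and $Y$. Let $\gamma$ be the sum of its collider bits, which is a function of $\mathbf C$. Applying (1) to the set of all its links gives $\mathbb E(-1)^{\beta+\gamma+\beta'}>0$.

If $\beta\in\partial F$, then $F$ contains links of this walk. The first position of the first of these, and the last position of the last, give two bits in $\partial F$ held outside $\mathbf C$. So by (1), $\mathbb E\chi_\Lambda=0$ whenever $\Lambda$ consists of $\beta$ and bits held in $\mathbf C$. This means that $\mathbb E[(-1)^\beta\mid\mathbf C]=0$. If $X\perp\!\!\!\perp Y\mid\mathbf C$, we would get $\mathbb E(-1)^{\beta+\gamma+\beta'}=0$, a contradiction. □

**Lemma 5.**
*Proof.* Let $\mathbf C$ m-separate $\mathbf X$ and $\mathbf Y$. Put $\mathbf A=\mathbf X\cup\mathbf Y\cup\mathbf C$, and let $\mathbf N$ be the set of nodes anterior to $\mathbf A$. Colour a node of $\mathbf N\setminus\mathbf C$ *red* if the graph of (F1) connects it to $\mathbf X$ avoiding $\mathbf C$, and *blue* otherwise. Then $\mathbf X$ is red, $\mathbf Y$ is blue, and

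$(*)$ no link of $\mathcal M$ inside $\mathbf N$ contains both colours.

*Step 1: segments.* A *segment* is a subwalk of a chosen walk that consists of whole links, has its ends and colliders in $\mathbf A$, and has its noncolliders outside $\mathbf A$. Distinct segments share no link.

All bits of $\partial F$ are held in $\mathbf A$ iff $F$ is a union of segments. This is because a collider bit never cancels, and the bit at the end of a link cancels exactly when the neighbouring link is also in $F$.

By (F2), segments lie inside $\mathbf N$. Consecutive links of a segment meet at a coloured node, so by $(*)$ a segment contains at most one colour. Every link of a coloured segment contains a node of that colour. An uncoloured segment is a single link.

*Step 2: no owner has links in both a red and a blue segment.* A selection node owns only one link. So suppose that $Z\notin\mathbf T$ is the top of two such links. It lies on both, so by $(*)$ it is uncoloured, that is, $Z\in\mathbf C$.

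On the first link, take a shortest subwalk between a red node $Q$ and an occurrence of $Z$. On the second, take a shortest subwalk between an occurrence of $Z$ and a blue node $Q'$. All interior nodes of these subwalks lie in $\mathbf C\setminus Z$. Join them at $Z$.

If the junction is a collider, the result is a link between $Q$ and $Q'$ inside $\mathbf N$. Otherwise the result is open given $\mathbf C\setminus Z$, and the junction is its only noncollider. The junction is a peak, because $Z$ is the top of both links. Lemma 3 then gives a link between $Q$ and $Q'$ inside $\mathbf N$. Either case contradicts $(*)$.

*Step 3: factorization.* Let $\mathcal R$ consist of the red segments, together with the uncoloured segments whose owner also has a link in a red segment. Let $\mathcal B$ consist of all other segments. By Step 2, no owner has links in both classes. Fourier inversion and (1) give
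$$P(b_{\mathbf A})\ \propto\ \Big(\sum_{F}\rho(F)\,\chi_{\partial F}(b_{\mathbf A})\Big)\Big(\sum_{F'}\rho(F')\,\chi_{\partial F'}(b_{\mathbf A})\Big),$$
where $F$ ranges over unions of segments in $\mathcal R$, and $F'$ over unions of segments in $\mathcal B$. The first factor does not involve $\mathbf Y$, and the second does not involve $\mathbf X$. Hence $\mathbf X\perp\!\!\!\perp\mathbf Y\mid\mathbf C$. □

**Theorem 1.**
*Proof.* The parity system shows that 1 implies 3, by Lemmas 4 and 5. A system as in 3 is stable at any rates in $(0,1)$, which gives 2. Finally, 2 implies 1 by Lemma 2. □

**Lemma 6.**
*Proof.* (1.) Suppose some node of $\mathrm{core}(\mathbf B)\setminus\mathbf B$ is not an ancestor of $\mathbf B\cup\mathbf S$. Take the last one in a topological order. Its entry gives it a proper descendant in $\mathrm{core}(\mathbf B)$. That descendant is a later node of the same kind, a contradiction.

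(2.) Run Algorithm 1 for $\mathbf B$, and then continue with the targets replaced by $\varnothing$. The whole sequence is a valid run for $\varnothing$, so it ends at $\mathbf T=\mathrm{core}(\varnothing)$. List $\mathbf T$ first, followed by the deleted nodes in reverse order of deletion. When a node $Z$ was deleted, each entry $(Z;X,Y)$ had $X$ or $Y$ already deleted. Hence $Z<X$ or $Z<Y$. □

**Theorem 2.**
*Proof.* Soundness follows from Lemmas 2 and 6(1). These also show that selection is present if $\mathrm{core}(\varnothing)\ne\varnothing$.

For the converse statements, apply Theorem 1(3) to the ordering of Lemma 6(2). A node $Z\notin\mathrm{core}(\mathbf B)$ lies outside $\mathbf T$ and after all of $\mathbf B$, so it causes nothing in $\mathbf B\cup\mathbf S$. The system has no hidden variables, and it has no selection if $\mathrm{core}(\varnothing)=\varnothing$. □

**Corollary 7.**
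*Proof.* By Theorem 2, the first condition says that $Z\in\mathrm{core}(\varnothing)$. All entries are true in a DAG whose d-separations give the model (Claassen and Heskes, 2011, Lemma 3). So Lemma 6(1) shows that the first condition implies the second.

Conversely, choose a MAG equivalent to $\mathcal M$ with the fewest undirected edges, and let $\mathbf U$ be the set of nodes on these edges. Suppose that the undirected neighbours of some $W\in\mathbf U$ are pairwise adjacent. Replace each edge $X-W$ by $X\to W$.

Property (A2) is preserved. So is (A1): no node becomes anterior to a new node, and $W$ is now anterior only to its descendants, which exclude these $X$ because they have no arrowheads.

The only positions of a walk whose status changes are those where $W$ lies between two former undirected neighbours. These neighbours are equal or adjacent, and have no arrowheads in either graph. So $W$ can be cut out of an open walk at such a position. A shortest open walk in either graph therefore has no such position, and is open in both. The new graph is an equivalent MAG with fewer undirected edges, a contradiction.

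Each $W\in\mathbf U$ is thus an unshielded noncollider between two nodes of $\mathbf U$, so $\mathbf U\subseteq\mathrm{core}(\varnothing)$. In the DAG that (F4) assigns to the chosen MAG, the observed causes of selection are exactly $\mathbf U$. □

**Corollary 8.**
*Proof.* Lemma 6(2) with $\mathbf B=\{X\}$ gives an admissible ordering with $X<Y$ and $Y\notin\mathbf T$. The shortest open walk between $X$ and $Y$ is their edge. In the parity system, the mechanism of $Y$ therefore copies a bit of $X$. □

**Lemma 9.**
*Proof.* All entries are true in the DAG $\mathcal M$, so $\mathrm{core}(Y)\subseteq\mathrm{An}(Y)$. Suppose that $Z\Rightarrow Y$ survives, but that each node of $\mathrm{An}(Z)$ has only one child in $\mathrm{An}(Y)$.

Choose $W\in\mathrm{An}(Z)\cap\mathrm{core}(Y)$ with no proper ancestor in $\mathrm{core}(Y)$. It belongs to a minimal separating set $\mathbf D\subseteq\mathrm{An}(Y)$ of two nodes of $\mathrm{core}(Y)$. Take a path that d-connects these two nodes given $\mathbf D\setminus W$. It lies in $\mathrm{An}(Y)$. As $\mathbf D$ blocks it, it passes through $W$, and hence through a parent of $W$.

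Within $\mathrm{An}(Y)$, the proper ancestors of $W$ are adjacent only to each other and to $W$. So the path ends at a proper ancestor of $W$, contradicting the choice of $W$.

Conversely, let $W\in\mathrm{An}(Z)$ have two children in $\mathrm{An}(Y)$. Take a directed path from $W$ through $Z$ to $Y$, and a directed path from $W$ to $Y$ with a different first edge. If there are no triangles, each of their nodes other than $Y$ is an unshielded noncollider between two of their nodes. So these nodes form a set closed over $Y$. □

**Theorem 3.**
*Proof.* We use two estimates. First, the expected number of directed paths from $i$ to $j$ is
$$p(1+p)^{j-i-1}\le p\,e^{p(j-i)}.\tag{2}$$

Second, reveal the nodes after $i$ one at a time. While $s$ nodes have been reached from $i$, counting $i$, the wait for the next is stochastically at most $1+E_s$. Here the $E_s$ are independent exponentials with rates $ps$. The sum $E_1+\dots+E_r$ has the law of the maximum of $r$ independent exponentials with rate $p$. So, for $i+r+t\le n$,
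$$\Pr(i\text{ has fewer than }r\text{ proper descendants up to }i+r+t)\le re^{-pt},\tag{3}$$
and consequently
$$\Pr(i\not\Rightarrow j)\le re^{-pt}+e^{-pr}\qquad\text{for }j>i+r+t.\tag{4}$$

*Part 1, $\alpha<1$.* By Lemma 9, a surviving relation $Z\Rightarrow Y$ gives a directed path through $Z$ that ends at $Y$, together with an edge-disjoint directed path from its first node to another of its nodes. If the first path has $k$ nodes, there are at most $k^2$ choices of $Z$ and of the meeting node. By (2), the expected number of surviving relations is at most
$$\sum_k\binom nk p^{k-1}k^2\cdot pe^{np}\ \le\ \big(np+(np)^2\big)e^{2np}=O(n^{2\alpha}\log^2n).$$

Choose $\delta\in(0,1/2)$ with $1+\alpha(1-2\delta)>2\alpha$. Apply (3) with $r=\lceil n^{\alpha(1-2\delta)}\rceil$ and $t=(1-\delta)n-r$. Each $i\le\delta n$ has at least $r$ proper descendants with probability $1-o(1)$. By Markov's inequality, with probability $1-o(1)$ there are $\Omega(n^{1+\alpha(1-2\delta)})$ causal relations. The surviving fraction therefore tends to 0.

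*Part 1, $\alpha>1$.* Fix $\delta>0$ with $1/\alpha+3\delta<1$, and consider a pair with $j-i>(1/\alpha+3\delta)n$. With probability $1-o(1)$, the first two children $a<b$ of $i$ exist and satisfy $b\le i+\delta n$. Condition on $a$ and $b$. This reveals nothing about the edges among nodes after $i$, or about the edges from $i$ to nodes after $b$.

By (4) with $r=\lfloor\delta n\rfloor$ and $t=(1/\alpha+\delta)n$, both $a$ and $b$ are ancestors of $j$ with probability $1-o(1)$. Choose shortest directed paths from them to $j$, without looking at the edges out of $i$. Except with probability at most $3p$, the nodes $a$ and $b$ are nonadjacent and $i$ is adjacent to the second node of neither path. Interior nodes of a shortest directed path are unshielded. So the two paths, together with $i$, form a set closed over $j$, and $i\Rightarrow j$ survives.

These bounds are uniform over such pairs, so $\Omega(n^2)$ relations survive with probability $1-o(1)$. By (2), a pair with $j-i\le(1/\alpha-\delta)n$ is causally related with probability $o(1)$. At most $4\delta n^2+n$ pairs remain. As $\delta$ can be arbitrarily small, the expected number of causal relations that do not survive is $o(n^2)$. The surviving fraction tends to 1.

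*Part 2.* We may assume that $5\ell<n$. We have $e^{-p\ell}\le n^{-8}$ and $(1-p(1-p))^\ell\le n^{-4}$. By (4) with $r=t=\ell$ and union bounds, the following all hold with probability $1-O(n^{-2})$:

- $i\Rightarrow j$ whenever $j-i>2\ell$;
- for all $\ell<u<v$, some parent $w\le\ell$ of $u$ is not adjacent to $v$;
- each $w\le\ell$ has a child in $(\ell,2\ell]$, and a child in $(2\ell,3\ell]$ that is not adjacent to the first such child.

Let $j>5\ell$. By the first property, $\mathrm{An}(j)$ contains $1,\dots,3\ell$. A proper ancestor $u>\ell$ of $j$ has a child $v\in\mathrm{An}(j)$. By the second property, it is an unshielded noncollider between two nodes of $\mathrm{An}(j)$. The third property gives the same for each $w\le\ell$. So $\mathrm{An}(j)$ is closed over $j$. □
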